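# THE EXISTENCE OF SOLUTIONS WITHOUT SLIP IN PLASTICITY WITH A BOUNDED STRESS–STRAIN CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isotropic small-strain plasticity for a material whose stress–strain curve in shear, $l'$, is $C^1$, concave, strictly increasing and bounded. The strain is then a priori only a measure, and a Dirichlet datum may be lost. Cellina and Staicu characterized the solvability of scalar minimum problems by the continuity of the polar $l^*$. We prove, in every dimension $n\ge2$, that the same condition is necessary and sufficient for each of the following problems to have, for all data, a solution that has integrable strain and satisfies the boundary condition:

- the Dirichlet problem of Hencky's theory, compressible or incompressible, on Lipschitz domains with $C^2$ data;
- the quasistatic Prandtl–Ishlinskii evolution in antiplane shear, on $C^2$ domains with Dirichlet data $C^1$ in time and $C^2$ in space;
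- the vectorial, compressible, quasistatic Prandtl–Ishlinskii evolution, on Lipschitz domains with pure traction conditions and Lipschitz safe loads.

The evolutions start from the unloaded state. In all three problems the strain is unique.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain. For $u:\Omega\to\mathbb R^n$, let $Eu$ be the symmetric part of $\nabla u$ and $E^Du$ the trace-free part of $Eu$. Our first problem is to

$$\text{minimize}\int_\Omega\Big[l(|E^Du|)+\frac\kappa2(\operatorname{div}u)^2\Big]dx\quad\text{on}\quad\phi+LD_0(\Omega),\tag{1}$$

where $LD_0(\Omega)$ is the space of displacements with integrable strain and zero trace. For $0<\kappa<\infty$ this is the deformation (Hencky) theory of plasticity. The value $\kappa=\infty$ stands for the constraint $\operatorname{div}u=0$, and (1) then also describes the slow flow of a fluid with bounded shear stress. The function $l$ belongs to

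$$\mathbb L=\big\{l\in C^2(\mathbb R):\ l\text{ even and strictly convex},\ l(0)=0,\ l''\text{ non-increasing on }[0,\infty),\ l'(+\infty)=1\big\}.$$

Up to normalization, these are the Lagrangians of linear growth in the class of Cellina and Staicu [6]. Examples of $l'(t)$, for $t\ge0$, are $1-e^{-t}$, $t/\sqrt{1+t^2}$, and the hyperbolic law $t/(1+t)$ of soil mechanics [16].

Problem (1) ignores the history of the loading. The monotonicity of $l''$ says exactly that $l'$ is the initial loading curve of a Prandtl–Ishlinskii, or Iwan, material, that is, of a family of elastic–perfectly plastic elements working in parallel [17], [20], [26]. Each $l\in\mathbb L$ therefore also defines a rate-independent evolution with hysteresis. This evolution is our second subject.

When the shear stress is bounded, the usual existence theory gives relaxed solutions [8], [11], [24], [25]. Their strain is a measure, the body may slip along interior surfaces or along its boundary, and the displacement need not be unique. With linear hardening none of this happens; see [15] for a comparison of the two situations. We ask which *bounded* curves $l'$ harden enough to prevent slip.

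For the scalar integral $\int l(|\nabla u|)$ the answer is known. By [6], the Dirichlet problem is solvable for all smooth domains and data precisely when $l^*$ is continuous, a growth condition that originates in [7]. Beck, Bulíček and Maringová [3] obtained the same criterion in integral form. Both proofs use barriers and the maximum principle, which are not available for (1) or in the presence of hysteresis. A possible connection with the vectorial models of [11] is raised in [6] and left open.

For vectorial minimum problems, interior singularities have been excluded under ellipticity conditions: see [14] and [4] for symmetric gradients, the latter for locally bounded minimizers, and [12] for full gradients. The conditions of [4] and [12] allow more degeneracy than ours. These results concern integrands of linear growth in every direction, however, and they do not give the attainment of the boundary datum. Attainment for systems is proved in [21] under mean convexity conditions on the boundary. We know of no earlier necessary and sufficient condition for (1), or for an evolution with bounded hardening.

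We show that the condition of [6] is *necessary and sufficient* for the solvability of (1) and of two evolution problems. In mechanical terms, slip is impossible exactly when the material can store an unbounded density of elastic energy at bounded stress. The hyperbolic law has this property, and the exponential law does not.

In place of barriers we compare a solution with its translates, with an error of the order of the translation. This forces the stress, at distance $\delta$ from a slip, to be on average within $C\delta$ of its limit value. The strain needed to produce such a stress is not integrable. The comparison has to be made without any logarithmic loss, although the pressure is unbounded and Korn's inequality fails in $L^1$.

Several of the tools are borrowed. One-sided translations in Lipschitz domains go back to Savaré [22] and were applied to Hencky's model by Knees [18], who also used a reflection for evolutions with linear hardening [19]. Mean oscillation bounds for the stress appear in [5], and viscous approximation is classical [24]. The comparison in the necessity part of Theorem 1 follows an idea of Finn [10].

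We do not treat the vectorial evolution with a Dirichlet condition, and we do not know whether the same condition excludes boundary slip in that case.

## 2. Notation and preliminary results

Domains are bounded, open and connected. We write $\mathbb S$ for the symmetric matrices, with the Euclidean product $\xi:\zeta$ and norm $|\xi|$, and $\xi^D$ for the trace-free part of $\xi$. We set $a\odot b=\frac12(a\otimes b+b\otimes a)$, $\Delta_hF=F(\cdot+h)-F$ and $\partial_h=h\cdot\nabla$. The norm of $L^q$ is $\|\cdot\|_q$. Given an open ball $B$, not necessarily centred at $0$, we put

$$A_\delta F(x)=\frac1{|B|}\int_BF(x+\delta y)\,dy .$$

If $\Omega$ is Lipschitz, then for each $x_0\in\overline\Omega$ there are an open neighbourhood $U$ of $x_0$, a ball $B$ and $\delta_0>0$ such that

$$x+\delta\overline B\subset\Omega\qquad\text{for }x\in U\cap\overline\Omega,\ \ 0<\delta\le\delta_0.\tag{2}$$

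The space $LD(\Omega)$ consists of the $v\in L^1(\Omega;\mathbb R^n)$ with $Ev\in L^1$. Its subspace $LD_0(\Omega)$ consists of those $v$ whose extension by zero is in $LD(\mathbb R^n)$. On a Lipschitz domain, $LD(\Omega)\subset L^{n/(n-1)}$. If $v$ has zero trace, or is orthogonal to the rigid motions, then $\|v\|_{n/(n-1)}\le C\|Ev\|_1$ and $\|v\|_{H^1}\le C\|Ev\|_2$ [25]. If $v\in L^1_{loc}$ and $Ev$, or $\nabla v$, is a measure, then this measure vanishes on $\mathcal H^{n-1}$-null sets [1], [2]. By $W^{1,1}(0,T;X)$ we mean the primitives of Bochner integrable functions.

For $l\in\mathbb L$ let $l^*(p)=\sup_t\,(pt-l(t))$. Let $g:[0,1)\to[0,\infty)$ be the inverse of $l'$, and let

$$\omega(t)=1-l'(t).$$

The function $l''$ is positive and tends to $0$. Hence there is a finite measure $\rho$ on $(0,\infty)$, with unbounded support, such that $\rho((t,\infty))=l''(t)$. By Fubini's theorem,

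$$l'(t)=\int\min\{t,r\}\,d\rho(r),\qquad\int r\,d\rho=1,\qquad l^*(1)=\int_0^\infty\omega\,dt=\int_0^1g\,dp=\frac12\int r^2d\rho .\tag{3}$$

Since $l^*=+\infty$ outside $[-1,1]$, the condition of [6] takes the following form.

**Assumption 1.** *The polar $l^*:\mathbb R\to\mathbb R\cup\{+\infty\}$ is continuous; equivalently, $l^*(1)=+\infty$.*

For $l'(t)=1-(1+t)^{-\beta}$, $\beta>0$, it holds if and only if $\beta\le1$. The hyperbolic law is the case $\beta=1$.

We now describe the evolution problems. Let $Y$ be a Euclidean space and let $\xi\in W^{1,1}(0,T;Y)$, with $\xi(0)=0$. For each $r>0$ there is a unique decomposition $\xi=s_r+p_r$ in $W^{1,1}(0,T;Y)$ such that

$$s_r(0)=0,\qquad|s_r|\le r,\qquad s_r\cdot\dot p_r=r|\dot p_r|\quad\text{a.e.}\tag{4}$$

(see [20, Chapter I]). The map $\xi\mapsto s_r$ is the *stop* of threshold $r$. The Prandtl–Ishlinskii operator is

$$\mathcal P[\xi]=\int s_r\,d\rho(r).$$

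It acts on functions of $(t,x)$ for each fixed $x$. The stored energy density is $\frac12\int|s_r|^2d\rho$, and by (3) its supremum is $l^*(1)$.

*The antiplane problem.* Let $\phi\in C^1([0,T];C^2(\overline\Omega))$ be scalar, with $\phi(0)=0$. We seek $u\in W^{1,1}(0,T;W^{1,1}(\Omega))$, with $u(0)=0$, such that for every $t$

$$\sigma=\mathcal P[\nabla u],\qquad\operatorname{div}\sigma=0,\qquad u-\phi\in W^{1,1}_0(\Omega).\tag{5}$$

*The traction problem.* A *safe load* is a Lipschitz map $\tau:[0,T]\times\overline\Omega\to\mathbb S$ with $\tau(0)=0$ and $\max|\tau^D|<1$. It represents the body force $-\operatorname{div}\tau$ and the surface force $\tau\nu$, where $\nu$ is the outer normal. We seek $u\in W^{1,1}(0,T;LD(\Omega))$, with $\operatorname{div}u\in W^{1,1}(0,T;L^2)$ and $u(0)=0$, such that for every $t$

$$\sigma=\mathcal P[E^Du]+\kappa(\operatorname{div}u)I,\qquad\int_\Omega(\sigma-\tau):Ez\,dx=0\quad\text{for all }z\in C^\infty(\overline\Omega;\mathbb R^n).\tag{6}$$

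Our main results are the following.

**Theorem 1.** *Let $n\ge2$, $l\in\mathbb L$ and $0<\kappa\le\infty$. Problem (1) has a solution for every Lipschitz domain $\Omega$ and every $\phi\in C^2(\mathbb R^n;\mathbb R^n)$ (divergence free in $\Omega$ when $\kappa=\infty$) if and only if Assumption 1 holds. The solution is unique.*

**Theorem 2.** *Let $n\ge2$, $l\in\mathbb L$ and $0<\kappa<\infty$. The following are equivalent.*

1. *Assumption 1 holds.*
2. *Problem (5) has a solution for every $T$, every $C^2$ domain and every $\phi$ as above.*
3. *Problem (6) has a solution for every $T$, every Lipschitz domain and every safe load.*

*The solution of (5) is unique. The solution of (6) is unique up to a time-dependent rigid motion.*

**Proposition 1.** *The stops have the following properties.*

*(i) $\dot s_r\cdot\dot p_r=0$ a.e. Hence $\dot s_r\cdot\dot\xi=|\dot s_r|^2$, both $|\dot s_r|$ and $|\dot p_r|$ are at most $|\dot\xi|$, and $|\mathcal P[\xi]|\le l'\big(\int_0^T|\dot\xi|\,dt\big)$.*

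*(ii) If $\tilde s_r$ is the stop of a second input $\tilde\xi$, then*

$$(s_r-\tilde s_r)\cdot\frac d{dt}(\xi-\tilde\xi)\ \ge\ \frac12\frac d{dt}|s_r-\tilde s_r|^2+\big(r|\dot p_r|-\tilde s_r\cdot\dot p_r\big),$$

*and the last term is non-negative. In particular, $|s_r-\tilde s_r|(t)\le\int_0^t|\frac d{dt}(\xi-\tilde\xi)|$.*

*(iii) If $\max|\xi|\le r$, then $s_r=\xi$.*

*(iv) If $\xi=a(t)e$, with $|e|=1$ and $a$ non-decreasing, then $\mathcal P[\xi]=l'(a)e$.*

*Proof.* At almost every time at which $\dot p_r\ne0$, the vector $\dot p_r$ is parallel to $s_r$ and $|s_r|$ takes its largest possible value, so that $s_r\cdot\dot s_r=0$. This gives (i). The bound on $\mathcal P$ follows from (3) and $|s_r|\le\min\{r,\int|\dot\xi|\}$.

For (ii), write $\xi=s_r+p_r$ and $\tilde\xi=\tilde s_r+\tilde p_r$, and use (4) for both inputs. In (iii) and (iv), the functions $\xi$ and $\min\{a,r\}e$, respectively, satisfy (4). □

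**Proposition 2.** *Let $D$ be a Lipschitz domain and $1<q<\infty$. Let $F\in L^q(D;\mathbb S)$ and $\pi\in L^1(D)$ satisfy $\operatorname{div}(F+\pi I)=0$, and let $\pi_D$ be the mean of $\pi$. Then $\|\pi-\pi_D\|_q\le C\|F\|_q$. The constant does not change when $D$ is translated or dilated.*

*Proof.* Let $f\in C_c^\infty(D)$ have mean zero. By Bogovskiĭ's theorem [13, Section III.3], $f=\operatorname{div}z$ for some $z\in C_c^\infty(D;\mathbb R^n)$ with $\|\nabla z\|_{q'}\le C\|f\|_{q'}$. Thus $|\int\pi f|=|\int F:\nabla z|\le C\|F\|_q\|f\|_{q'}$. The assertions follow by duality and scaling. □

**Proposition 3.** *Let $\Omega$ be Lipschitz, and let $\Sigma\in L^2(\Omega;\mathbb S)$ be divergence free, with $\Sigma^D$ bounded. Then $\Sigma\in L^q$ for all $q<\infty$, and $\int\Sigma:Ez=0$ for all $z\in LD_0(\Omega)$ with $\operatorname{div}z\in L^2$. If this identity holds for all $z\in C^\infty(\overline\Omega;\mathbb R^n)$, it holds for all $z\in LD(\Omega)$ with $\operatorname{div}z\in L^2$.*

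*Proof.* The integrability follows from Proposition 2. Cover $\overline\Omega$ by finitely many sets $U_i$ as in (2), with balls $B_i$. Take a subordinate partition of unity $\eta_i$ and probability densities $\varphi_i\in C_c^\infty(B_i)$. Set

$$z^\pm_\delta(x)=\sum_i\int(\eta_iz)(x\pm\delta y)\varphi_i(y)\,dy .$$

For $z\in LD_0(\Omega)$ we use $z_\delta^-\in C_c^\infty(\Omega)$, and for $z\in LD(\Omega)$ we use $z^+_\delta\in C^\infty(\overline\Omega)$. These converge to $z$ in $LD(\Omega)$. Their divergences converge in $L^{n/(n-1)}$, because $\operatorname{div}(\eta_iz)$ lies in that space. Since $\Sigma^D\in L^\infty$ and $\operatorname{tr}\Sigma\in L^n$, the identity passes to the limit. □

The next integration by parts is familiar from the regularity theory for the stress [11]. It replaces Korn's inequality.

**Proposition 4.** *Let $D$ be open and let $\Sigma\in L^2(D;\mathbb S)$ be divergence free. Let $v\in H^1(D;\mathbb R^n)$ and $\eta\in C_c^\infty(\mathbb R^n)$ have supports whose intersection is a compact subset of $D$. Then*

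$$\Big|\int(\Sigma\nabla\eta)\cdot\partial_hv\Big|\le|h|\int|\Sigma|\big(2|\nabla\eta||Ev|+|\nabla^2\eta||v|\big).$$

*Proof.* We have $\partial_hv=2(Ev)h-\nabla(v\cdot h)$. Testing $\operatorname{div}\Sigma=0$ with $(v\cdot h)\nabla\eta$ gives $-\int(\Sigma\nabla\eta)\cdot\nabla(v\cdot h)=\int(\Sigma:\nabla^2\eta)(v\cdot h)$. □

Slip will be excluded by the following lemma.

**Lemma 1.** *Let Assumption 1 hold. Let $\mu$ be a finite positive measure on $\mathbb R^n$ that vanishes on $\mathcal H^{n-1}$-null sets. Let $D$ be an open set containing $\operatorname{supp}\mu+\delta B$ for $0<\delta\le\delta_0$, and let $0\le V\in L^1(D)$. If*

$$\int A_\delta[\omega(V)]\,d\mu\le C_0\,\delta\qquad\text{for }0<\delta\le\delta_0,$$

*then $\mu=0$.*

*Proof.* The set where $\limsup_{a\to0}a^{1-n}\mu(B_a(x))=\infty$ is $\mathcal H^{n-1}$-null [2, Theorem 2.56], hence $\mu$-null. Suppose that $\mu\ne0$. Then, for some $k$, the set

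$$\{x:\ \mu(B_a(x))\le ka^{n-1}\text{ for all }a>0\}$$

has measure $m>0$. The restriction $\mu'$ of $\mu$ to this set gives mass at most $k(2a)^{n-1}$ to every ball of radius $a$.

For large $t$ put $\delta=m\,\omega(t)/(2C_0)\le\delta_0$. Since $\omega$ is decreasing,

$$\int A_\delta[1_{\{V<t\}}]\,d\mu'\le\frac{C_0\delta}{\omega(t)}=\frac m2 .$$

Therefore, by Fubini's theorem,

$$\frac m2\le\int A_\delta[1_{\{V\ge t\}}]\,d\mu'=\frac1{|\delta B|}\int_{\{V\ge t\}}\mu'(z-\delta B)\,dz\le\frac C\delta\,|\{V\ge t\}| .$$

Thus $|\{V\ge t\}|\ge c\,\omega(t)$ for all large $t$, with $c>0$. As $\int_0^\infty\omega=\infty$, this contradicts $V\in L^1$. □

## 3. Proof of Theorem 1

*Proof of sufficiency.* Let $W(\xi)=l(|\xi^D|)+\frac\kappa2(\operatorname{tr}\xi)^2$ and $J(u)=\int_\Omega W(Eu)$. When $\kappa=\infty$, we consider only trace-free $\xi$ and divergence-free competitors, and we set $1/\kappa=0$. We write stresses as $\sigma=S+\pi I$, with $S=\sigma^D$. Then $W^*(\sigma)=l^*(|S|)+\pi^2/(2\kappa)$, and

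$$G(\xi,\sigma):=W(\xi)+W^*(\sigma)-\sigma:\xi\ \ge\ l(|\xi^D|)+l^*(|S|)-S:\xi^D\ \ge\ 0 .$$

Uniqueness follows from the strict convexity of $W$. For existence, we show that the strains of a minimizing sequence converge, as measures on $\overline\Omega$, to an integrable function.

a) Let $L(\zeta)=l(|\zeta|)$ on trace-free matrices. We claim that

$$G(\xi,\sigma)\ge\tfrac18|\xi^D|\,|S-\nabla L(\xi^D)|^2 .\tag{7}$$

We may assume that $|S|\le1$ and $\zeta=\xi^D\neq0$. Since $tl''(t)\le l'(t)\le1$, the Hessian of $L$ is at most $2/|\zeta|$ on the ball of centre $\zeta$ and radius $|\zeta|/2$. Put $w=S-\nabla L(\zeta)$ and $z=|\zeta|w/4$, so that $|z|\le|\zeta|/2$. From $l^*(|S|)\ge S:(\zeta+z)-L(\zeta+z)$ we get

$$G(\xi,\sigma)\ge w:z-\frac{|z|^2}{|\zeta|}=\frac3{16}|\zeta||w|^2,$$

which proves (7).

b) Let $J_0$ be the infimum of $J$ on $\phi+C_c^\infty(\Omega;\mathbb R^n)$. The functional $\xi\mapsto\int W(E\phi+\xi)$ is convex and continuous on $L^2$. By the Fenchel–Rockafellar theorem [9, Chapter III], there is $\sigma=S+\pi I\in L^2(\Omega;\mathbb S)$ such that

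$$\operatorname{div}\sigma=0,\qquad J_0=\int_\Omega\big[\sigma:E\phi-W^*(\sigma)\big].$$

When $\kappa=\infty$, duality gives $S$, orthogonal to the strains of divergence-free test fields, and de Rham's theorem supplies $\pi$.

Since $W^*(\sigma)$ is integrable, Assumption 1 gives $|S|<1$ a.e. By Proposition 3, $\sigma\in L^q$ for all $q<\infty$, and every $u\in\phi+LD_0(\Omega)$ of finite energy satisfies

$$J(u)-J_0=\int_\Omega G(Eu,\sigma)\ge0 .$$

In particular, $J_0$ is the infimum in (1).

Choose $v_j\in C_c^\infty(\Omega;\mathbb R^n)$ such that $\xi_j=E\phi+Ev_j$ satisfies $\varepsilon_j:=\int G(\xi_j,\sigma)\to0$. The norms $\|\xi_j\|_1$, $\|\operatorname{tr}\xi_j\|_2$ and $\|v_j\|_{n/(n-1)}$ are bounded.

For a.e. $x$, the convex function $G(\cdot,\sigma(x))$ is coercive and has exactly one zero $\xi(x)$, which satisfies $l'(|\xi^D|)=|S|$. Along a subsequence, therefore, $\xi_j\to\xi$ a.e., and $\xi\in L^1$ by Fatou's lemma. The quadratic part of $G$ gives $\operatorname{tr}\xi_j\to\operatorname{tr}\xi$ in $L^2$. We may also assume that $v_j\rightharpoonup v$ in $L^{n/(n-1)}(\mathbb R^n)$. Then, as measures on $\mathbb R^n$,

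$$\zeta_j:=(\xi_j^D-\xi^D)1_\Omega\ \overset*\rightharpoonup\ \lambda:=Ev-(\xi-E\phi)1_\Omega\,dx .$$

The measure $\lambda$ is supported in $\overline\Omega$ and vanishes on $\mathcal H^{n-1}$-null sets.

If $\lambda=0$, then $v\in LD_0(\Omega)$ and $E(\phi+v)=\xi$, and Fatou's lemma gives $J(\phi+v)\le J_0$. So it remains to prove that $\lambda=0$.

c) Fix $x_0\in\overline\Omega$, and $U$, $B$, $\delta_0$ as in (2). Let $\eta$ be the square of a function in $C_c^\infty(U)$, with $0\le\eta\le1$ and $\eta=1$ near $x_0$. Thus $|\nabla\eta|\le C\sqrt\eta$. For $0<\delta\le\delta_0$ set

$$D_j(\delta)=\frac1{|B|}\int_B\int_\Omega\eta(x)\,G\big(\xi_j(x),\sigma(x+\delta y)\big)\,dx\,dy .$$

We claim that, with $C$ independent of $j$ and $\delta$,

$$D_j(\delta)\le\varepsilon_j+C\delta+C\int_0^\delta\!\!\int_\Omega\sqrt\eta\;A_t|\pi|\;|\xi_j^D|\,dx\,dt .\tag{8}$$

Let $h=\delta y$ with $y\in B$, and let $F=G(E\phi,\sigma)$, a non-negative integrable function. Since $E\phi$ is Lipschitz, on $U\cap\Omega$ we have

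$$G(\xi_j,\sigma(\cdot+h))-G(\xi_j,\sigma)\le\Delta_hF+C\delta\big(1+|\sigma(\cdot+h)|\big)-\Delta_h\sigma:Ev_j .$$

By (2) and $F\ge0$,

$$\int_\Omega\eta\,\Delta_hF\le\int_\Omega\big(\eta(\cdot-h)-\eta\big)F\le C\delta .$$

The field $\Delta_h\sigma$ is divergence free in $U\cap\Omega$, where $\eta v_j$ has compact support. Hence

$$-\int\eta\,\Delta_h\sigma:Ev_j=\int\Delta_h\sigma:(v_j\otimes\nabla\eta)=-\int_0^\delta\!\!\int\sigma(x+ty):\partial_y(v_j\otimes\nabla\eta)\,dx\,dt .$$

By Proposition 4, this is at most

$$C\int_0^\delta\!\!\int_{U\cap\Omega}|\sigma(x+ty)|\big(\sqrt\eta\,|Ev_j|+|v_j|\big)\,dx\,dt .$$

Average over $y\in B$. We know that $S$ is bounded and that $\sigma\in L^n\cap L^2$. By the bounds in b), every term contributes at most $C\delta$, except the product of $|\pi|$ and $|\xi_j^D|$. This proves (8).

d) We now control the pressure in (8) by $D_j$ itself. For $x\in U\cap\Omega$ and $t\le\delta_0$, let

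$$O_t(x)=\Big(\frac1{|tB|}\int_{x+tB}|S-A_tS(x)|^2\Big)^{1/2}\le1 .$$

The mean minimizes the quadratic deviation, so (7) gives $\int\eta\,O_t^2\,|\xi_j^D|\le8D_j(t)$. By the Cauchy–Schwarz inequality,

$$\int\sqrt\eta\;O_t\,|\xi_j^D|\le C\min\{1,\sqrt{D_j(t)}\}.\tag{9}$$

By Proposition 2, the mean oscillation of $\pi$ on $x+tB$ is at most $CO_t(x)$. Fix $\gamma>1$ such that $B\cap\gamma B\ne\emptyset$. Comparing means on $x+t(B\cap\gamma B)$, we find

$$|A_t\pi-A_{\gamma t}\pi|\le C(O_t+O_{\gamma t})\qquad\text{when }\gamma t\le\delta_0 .$$

Moreover $|A_t\pi|\le C$ for $\delta_0/\gamma\le t\le\delta_0$. Therefore

$$A_t|\pi|\le C+C\sum_{k\ge0,\ \gamma^kt\le\delta_0}O_{\gamma^kt}.$$

The sum has at most $C(1+\log(\delta_0/t))$ terms, and this bound is integrable in $t$. Let $D=\limsup_jD_j$. From (8), (9) and Fatou's lemma,

$$D(\delta)\le C\delta+C\int_0^\delta\sum_{k\ge0,\ \gamma^kt\le\delta_0}\min\big\{1,\sqrt{D(\gamma^kt)}\big\}\,dt .$$

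Bounding each term by $1$ gives $D(\delta)\le C\delta(1+\log(\delta_0/\delta))\le C\sqrt\delta$. With this information, the sum is dominated by a geometric series and is bounded independently of $t$. We conclude that

$$D(\delta)\le C\delta\qquad\text{for }0<\delta\le\delta_0.\tag{10}$$

e) Let $N_j=\{|\zeta_j|>1\}$, so that $|N_j|\to0$. The three integrals

$$\int_{\Omega\setminus N_j}|\zeta_j|,\qquad\int_{N_j}|\xi^D|,\qquad\int_{N_j}\big(|\xi_j^D|-l(|\xi_j^D|)\big)$$

tend to zero, the last one because $0\le t-l(t)=o(t)$ at infinity. In the definition of $D_j$ we keep only $x\in N_j$, and we use $l^*\ge0$. For fixed $\delta$, this gives

$$D_j(\delta)\ge\int_{N_j}\eta\,\big(l(|\xi^D_j|)-|A_\delta S||\xi_j^D|\big)=\int\eta\,(1-|A_\delta S|)\,|\zeta_j|+o(1).$$

The weight $\eta(1-|A_\delta S|)$ is continuous and non-negative on $\overline\Omega$. By (10) and lower semicontinuity,

$$\int\eta\,(1-|A_\delta S|)\,d|\lambda|\le C\delta .$$

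Finally, $1-|A_\delta S|\ge A_\delta[1-|S|]=A_\delta[\omega(|\xi^D|)]$. Lemma 1, with $V=|\xi^D|$ and $\mu=\eta|\lambda|$, shows that $\lambda$ vanishes near $x_0$. Since $x_0\in\overline\Omega$ was arbitrary, $\lambda=0$. □

*Proof of necessity.* Suppose that $\int_0^1g<\infty$. Write $x=(x_1,x_2,x'')$, $r=(x_1^2+x_2^2)^{1/2}$ and $x^\perp=(-x_2,x_1,0)$. Let $\Omega$ be a smooth domain, invariant under the group $O(2)$ acting on $(x_1,x_2)$, such that

$$\{1<r<2,\ |x''|<1\}\subset\Omega\subset\{1<r<2\}.$$

For $n=2$ it is an annulus. The function

$$\bar w(r)=\int_r^2g(t^{-2})\,\frac{dt}t$$

is bounded and belongs to $W^{1,1}(\Omega)$. Choose a smooth $\chi(r,x'')$, supported in $\{|r-1|<\frac12,\ |x''|<1\}$, with $\chi(1,0)>\bar w(1)$. The field $\phi=\sqrt2\,\chi\,x^\perp$ is smooth and divergence free. Assume that (1) has a solution $u$.

a) The problem is invariant under $u\mapsto(\det Q)\,Q^Tu(Q\,\cdot)$ for $Q\in O(2)$. By uniqueness, so is $u$. Averaging smooth approximations over the group, we see that $u-\phi$ is a limit in $LD(\Omega)$ of invariant fields in $C_c^\infty(\Omega)$.

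The reflection that fixes $x$ shows that such a field is parallel to $x^\perp$ at $x$. It therefore has the form $\sqrt2\,\psi\,x^\perp$ with $\psi=\psi(r,x'')$. Its strain $\sqrt2\,\nabla\psi\odot x^\perp$ is trace-free and has norm $r|\nabla\psi|$.

It follows that $u=\sqrt2\,w\,x^\perp$, where $w$ minimizes $\int l(r|\nabla w|)$ among the invariant functions in $\chi+W^{1,1}_0(\Omega)$. Set $a(x,p)=r\,l'(r|p|)\,p/|p|$. Then

$$\int a(x,\nabla w)\cdot\nabla\psi=0\qquad\text{for all invariant }\psi\in W_0^{1,1}(\Omega).$$

The function $\bar w$ satisfies the same equation, because $a(x,\nabla\bar w)=-\nabla\log r$.

b) Let $\psi=(w-\bar w)^+$. Its trace vanishes where $r>1$, and is positive near the points with $r=1$, $x''=0$. Put $\beta_k=\min\{1,k(r-1)\}$ and test both equations with $\beta_k\psi\in W^{1,1}_0(\Omega)$. Since $|a|\le r$,

$$\int\beta_k\big[a(x,\nabla w)-a(x,\nabla\bar w)\big]\cdot\nabla\psi\le k\int_{\{r<1+1/k\}}\Big(r-\frac1r\Big)\psi\le2\int_{\{r<1+1/k\}}\psi\ \longrightarrow\ 0 .$$

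The map $a(x,\cdot)$ is strictly monotone, so $\nabla\psi=0$. Then $\psi$ is constant, which is incompatible with its trace. □

## 4. Proof of Theorem 2

We treat (5) and (6) together, and write $\xi=Eu$. In problem (5), $E$ stands for $\nabla$, $\xi^D=\xi$, $\tau=0$, and all terms containing a trace are absent. In problem (6), $\phi=0$. The functions $s_r$ and $p_r$ are those of the input $\xi^D$, and $S=\int s_r\,d\rho$. We set $m_R=\int_0^Rr\,d\rho$, so that $m_R\to1$ as $R\to\infty$.

A *test displacement* is an element of $W_0^{1,1}(\Omega)$ in (5), and an element of $LD(\Omega)$ with square integrable divergence in (6). The equilibrium equation extends to all test displacements: by density in the first case, and by Proposition 3 in the second.

*Proof of uniqueness.* Let $\xi$ and $\tilde\xi$ be two strain histories, and let $\sigma$ and $\tilde\sigma$ be the stresses given by the constitutive law. We claim that

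$$\int_\Omega(\sigma-\tilde\sigma):\partial_t(\xi-\tilde\xi)\,dx\le0\ \text{ for a.e. }t\qquad\Longrightarrow\qquad\xi=\tilde\xi .\tag{11}$$

Integrate in time and use Proposition 1(ii). This gives $\operatorname{tr}\xi=\operatorname{tr}\tilde\xi$, and $s_r=\tilde s_r$ for a.e. $x$ and $\rho$-a.e. $r$. Since $\rho$ has unbounded support, Proposition 1(iii) gives $\xi^D=\tilde\xi^D$.

For two solutions the integral in (11) vanishes, so their strains coincide. □

*Proof of sufficiency.* a) We begin with a viscous approximation. In (5) let $X=H_0^1(\Omega)$. In (6) let $X$ be the space of $H^1$ fields orthogonal to the rigid motions. For $0<\varepsilon<1$ we look for $u=\phi+v$, with $v\in C^1([0,T];X)$ and $v(0)=0$, such that

$$\int_\Omega(\varepsilon E\dot v+\sigma-\tau):Ez\,dx=0\qquad\text{for all }z\in X.\tag{12}$$

This means that $\varepsilon E\dot v=\Pi(\tau-\sigma)$, where $\Pi$ is the orthogonal projection of $L^2$ onto the closed subspace $EX$. By Proposition 1(ii), two histories satisfy

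$$\|(\sigma-\tilde\sigma)(t)\|_2\le C\int_0^t\|\partial_t(\xi-\tilde\xi)\|_2 .$$

Picard iteration therefore gives a solution on $[0,T]$. The equation shows that $E\dot v$ is Lipschitz in time, with values in $L^2$, and that $\dot v(0)=0$. We omit the index $\varepsilon$ until step d). All constants are independent of $\varepsilon$.

Regard $\mathbf s=\big((s_r)_r,\sqrt\kappa\operatorname{tr}\xi\big)$ as an element of the Hilbert space $\mathbf H=L^2(dx\,d\rho)\times L^2(dx)$. Taking $z=\dot v$ in (12), we obtain

$$\varepsilon\|E\dot v\|_2^2+\frac12\frac d{dt}\|\mathbf s\|^2+\iint r|\dot p_r|\,d\rho\,dx=\int\sigma:E\dot\phi+\int\tau:\dot\xi .\tag{13}$$

Fix $R_0$ such that $m_{R_0}>\max|\tau^D|$. The double integral is at least $m_{R_0}\|\dot\xi^D\|_1-C\|\dot{\mathbf s}\|$. Since $|\sigma|\le1$ in (5), it follows that

$$\varepsilon\|E\dot v\|_2^2+\|\dot\xi\|_1\le C(1+\|\mathbf s\|)(1+\|\dot{\mathbf s}\|).$$

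Next, differentiate (12) in time and take $z=\dot v$. By Proposition 1(i) and the last inequality,

$$\frac\varepsilon2\frac d{dt}\|E\dot v\|_2^2+\|\dot{\mathbf s}\|^2=\int\dot\sigma:E\dot\phi+\int\dot\tau:\dot\xi\le C(1+\|\mathbf s\|)(1+\|\dot{\mathbf s}\|).$$

Since $\|\mathbf s(t)\|^2\le T\int_0^t\|\dot{\mathbf s}\|^2$, Gronwall's lemma yields

$$\int_0^T\big(\|\dot{\mathbf s}\|^2+\|\dot\xi\|_1^2+\varepsilon\|E\dot v\|_2^2\big)\,dt\le C.\tag{14}$$

From now on $B$ is the unit ball. In (6) we put $\Omega'=\Omega$. In (5), $\Omega'$ will be a neighbourhood of $\overline\Omega$ to which all fields are extended. In steps b) and c) we prove that, for $\eta\in C_c^\infty(\Omega')$ with $0\le\eta\le1$ and for small $\delta$,

$$\frac1{|\delta B|}\int_{\delta B}\int_0^T\!\!\int\eta\,\Delta_h\sigma:\Delta_h\dot\xi\,dx\,dt\,dh\le C\delta .\tag{15}$$

By Proposition 1(ii), applied to the inputs at $x$ and at $x+h$, this implies

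$$\int_0^T\!\!\iint\eta\,\big(r|\dot p_r|-A_\delta s_r:\dot p_r\big)\,d\rho\,dx\,dt\le C\delta .\tag{16}$$

b) We prove (15) for the traction problem. The field $\Sigma=\sigma+\varepsilon\dot\xi-\tau$ is divergence free, and $\tau$ is Lipschitz. Hence, at each time,

$$\int\eta\,\Delta_h\sigma:\Delta_h\dot\xi\le C|h|\,\|\dot\xi\|_1-\int(\Delta_h\Sigma\,\nabla\eta)\cdot\Delta_h\dot v .$$

Write $\Delta_h\dot v=\int_0^1\partial_h\dot v(\cdot+\theta h)\,d\theta$, and apply Proposition 4 to $\Delta_h\Sigma$. Let $w=|\dot\xi|+|\dot v|$, and let $K\subset\Omega$ be a compact neighbourhood of $\operatorname{supp}\eta$. After a change of variables, the last term is at most

$$C|h|\int_0^1\!\!\int_K\big|\Sigma(x+(1-\theta)h)-\Sigma(x-\theta h)\big|\,w(x)\,dx\,d\theta .\tag{17}$$

Up to a scalar multiple of $I$, the field $\Sigma$ is bounded by $C+\varepsilon|\dot\xi|$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and set

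$$f=1+\varepsilon\big(\mathcal M(|\dot\xi|^{3/2}1_\Omega)\big)^{2/3}.$$

By Proposition 2 with $q=3/2$, the mean oscillation of $\Sigma$ on any ball $B_a(x)\subset\Omega$ is at most $Cf(x)$. Let $\Sigma_\delta$ be the mean of $\Sigma$ on $B_\delta(x)$. Summing over dyadic radii, we see that the mean of $|\Sigma-\Sigma_\delta|$ on $B_{\theta\delta}(x)$ is at most $C(1+|\log\theta|)f(x)$.

This bound is integrable in $\theta$. The average of (17) over $h\in\delta B$ is therefore at most

$$C\delta\int_\Omega fw\le C\delta\big(\|\dot\xi\|_1+\varepsilon\|\dot\xi\|_2^2\big).$$

Here we used the maximal theorem in $L^{4/3}$, and $\|w\|_q\le C\|\dot\xi\|_q$ for $q=1,2$. Now (15) follows from (14).

c) We prove (15) for the antiplane problem, by reflection. Near $\partial\Omega$, let $\nu$ be the gradient of the signed distance, and let $Q=I-2\nu\otimes\nu$. The field $Q$ is Lipschitz. For $x,x'\in\partial\Omega$,

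$$|x'-x-Q(x)(x'-x)|=2|\nu(x)\cdot(x'-x)|\le C|x'-x|^2 .$$

By Whitney's extension theorem [23, Chapter VI], there is a $C^{1,1}$ map $\Psi$ with $\Psi(x)=x$ and $\nabla\Psi(x)=Q(x)$ on $\partial\Omega$. Near $\partial\Omega$ it is a diffeomorphism that exchanges the two sides of $\partial\Omega$.

Let $\Omega'$ be the set of points within a small distance of $\overline\Omega$, and put $b=\nabla\phi$ in $\Omega$. On $\Omega'\setminus\overline\Omega$ define

$$v=-v\circ\Psi,\qquad F=-Q\,(F\circ\Psi)\quad\text{for }F=\xi,\ s_r,\ p_r,\ \sigma,\ b,$$

$$M=Q(\nabla\Psi)^{-T},\qquad\mathcal J=|\det\nabla\Psi| .$$

On $\overline\Omega$ put $M=I$ and $\mathcal J=1$. Then $M$ and $\mathcal J$ are Lipschitz on $\Omega'$, and close to $I$ and $1$. We have $\dot v(t)\in H^1(\Omega')$ and $\xi=M\nabla v+b$. Since $Q$ is orthogonal, (4) holds throughout $\Omega'$.

Let $\Sigma=\sigma+\varepsilon M\nabla\dot v$. If $z$ is smooth and supported near a point of $\partial\Omega$, a change of variables and (12) give

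$$\int_{\Omega'}\mathcal JM^T\Sigma\cdot\nabla z=\int_\Omega\Sigma\cdot\nabla(z-z\circ\Psi^{-1})=0 .$$

Thus $Z=\mathcal JM^T\Sigma$ is divergence free in $\Omega'$. Since $|\sigma|\le1$, and $M$ and $\mathcal J$ are Lipschitz,

$$\begin{aligned}\mathcal J\,\Delta_h\sigma\cdot\Delta_h\dot\xi&\le\mathcal J\,\Delta_h\Sigma\cdot\Delta_h(M\nabla\dot v)+C|\Delta_h\dot b|\\&\le\Delta_hZ\cdot\nabla\Delta_h\dot v+C|h|\big(|\Sigma|+|\Sigma(\cdot+h)|\big)\big(|\nabla\dot v|+|\nabla\dot v(\cdot+h)|\big)+C|\Delta_h\dot b| .\end{aligned}$$

Multiply by $\eta$ and integrate. The first term becomes $-\int(\Delta_hZ\cdot\nabla\eta)\,\Delta_h\dot v$. We have $|\Sigma|\le1+C\varepsilon|\nabla\dot v|$. On $\operatorname{supp}\eta$ we have $\|\Delta_h\dot v\|_q\le|h|\|\nabla\dot v\|_{L^q(\Omega')}$ for $q=1,2$. We also have $\|\Delta_h\dot b\|_1\le C|h|$ there, because $\dot b$ is bounded and is Lipschitz on each side of $\partial\Omega$. Hence

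$$\int\eta\,\mathcal J\,\Delta_h\sigma\cdot\Delta_h\dot\xi\le C|h|\big(1+\|\nabla\dot v\|_1+\varepsilon\|\nabla\dot v\|_2^2\big).$$

Integrate in time and use (14). The factor $\mathcal J$ can then be dropped, since $\int_0^T\Delta_h\sigma\cdot\Delta_h\dot\xi\,dt\ge0$ for a.e. $x$. This proves (15).

d) We let $\varepsilon\to0$ and show that no slip appears. By (14), along a subsequence:

- $\mathbf s^\varepsilon\rightharpoonup\mathbf s$ in $H^1(0,T;\mathbf H)$;
- $\dot v^\varepsilon\rightharpoonup\dot v$ in $L^2(0,T;L^{n/(n-1)}(\Omega'))$;
- $\dot\xi^\varepsilon\overset*\rightharpoonup\lambda$ as measures on $(0,T)\times\Omega'$;
- $V^\varepsilon=\int_0^T|\dot\xi^\varepsilon|\,dt$ converges weakly* to a finite measure on $\Omega'$.

Let $V\in L^1(\Omega')$ be the density of the absolutely continuous part of the last measure.

For fixed $\delta$, the functions $A_\delta S^\varepsilon$ are equicontinuous in $(t,x)$, so they converge locally uniformly to $A_\delta S$. Proposition 1(i) and the concavity of $l'$ give $|A_\delta S^\varepsilon|\le l'(A_\delta V^\varepsilon)$. Let $\varepsilon\to0$ and then $\delta\to0$. By Lebesgue's differentiation theorem, $|S(t,x)|\le l'(V(x))$ for every $t$ and a.e. $x$. Consequently

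$$1-|A_\delta S(t,x)|\ge A_\delta[\omega(V)](x),\tag{18}$$

and the right-hand side does not depend on time.

Let $\chi\in C_c((0,T)\times\Omega')$ satisfy $0\le\chi\le\eta$. The integrand in (16) is non-negative, so we may replace $\eta$ by $\chi$ and keep only $r\le R$. Substituting $\dot p_r=\dot\xi^D-\dot s_r$ and using (14), we obtain

$$\iint\chi\,(1-|A_\delta S^\varepsilon|)\,|(\dot\xi^\varepsilon)^D|\,dx\,dt\le C\delta+C(1-m_R)+CR\|\chi\|_2 .$$

By lower semicontinuity, the same bound holds for $\int\chi\,(1-|A_\delta S|)\,d|\lambda^D|$.

Let $\chi$ decrease to $\eta1_K$, where $K\subset(0,T)\times\Omega'$ is a compact Lebesgue null set. Then let $R\to\infty$, and take the supremum over $K$. The singular part $\lambda^s$ of $\lambda$ is trace-free, because $\operatorname{tr}\dot\xi^\varepsilon$ is bounded in $L^2$. With (18) we obtain

$$\int\eta\,A_\delta[\omega(V)]\,d|\lambda^s|\le C\delta .$$

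Let $\mu$ be the projection of $\eta|\lambda^s|$ on $\Omega'$. For $\psi\in C_c(0,T)$, the projection of $\psi\lambda$ is $E\int\psi\dot v\,dt$ in (6), and $M\nabla\int\psi\dot v\,dt+\int\psi\dot b\,dt$ in (5). These measures vanish on all Borel subsets of an $\mathcal H^{n-1}$-null Borel set $N$. Hence the restriction of $\lambda$ to $(0,T)\times N$ is zero, and $\mu(N)=0$. Lemma 1 now gives $\mu=0$. Since $\eta$ is arbitrary, $\lambda^s=0$.

Put $v(t)=\int_0^t\dot v$ and $u=\phi+v$. In (6) we have shown that $u\in W^{1,1}(0,T;LD(\Omega))$, with $\operatorname{div}u\in H^1(0,T;L^2)$. In (5) we have shown that $\dot v\in L^1(0,T;W^{1,1}(\Omega'))$. The inner and outer traces of $\dot v(t)$ on $\partial\Omega$ are therefore equal. By construction they are also opposite, so they vanish. In both problems, $\dot v(t)$ is a test displacement for a.e. $t$.

e) It remains to identify the stress. Let $\xi=Eu$, $p_r=\xi^D-s_r$ and $\sigma=S+\kappa(\operatorname{tr}\xi)I$. By (12) and (14), $\sigma$ satisfies the equilibrium equation. The relations $s_r(0)=0$ and $|s_r|\le r$ pass to the limit. We must prove the last relation in (4).

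Set $\tau_r=r\tau^D/m_{R_0}$ for $r\le R_0$, and $\tau_r=0$ otherwise. Then $|\tau_r|\le r$ and $\int\tau_r\,d\rho=\tau^D$. Integrating (13) in time gives

$$\frac12\|\mathbf s^\varepsilon(T)\|^2+\iiint\big(r|\dot p_r^\varepsilon|-\tau_r:\dot p^\varepsilon_r\big)\le\iint\sigma^\varepsilon:E\dot\phi+\iiint\tau_r:\dot s_r^\varepsilon+\frac1n\iint\operatorname{tr}\tau\,\operatorname{tr}\dot\xi^\varepsilon .$$

Here double integrals are over $(0,T)\times\Omega$, and triple integrals include $d\rho$. The right-hand side converges.

The triple integral on the left has a non-negative integrand. It is the supremum of

$$\iiint\chi\,(z_r-\tau_r):\dot p_r^\varepsilon$$

over continuous, compactly supported functions $\chi(t,x)\in[0,1]$ and $z_r(t,x)$ with $|z_r|\le r$. Each of these expressions converges. Hence the inequality holds for the limit fields, and it can be rewritten as

$$\frac12\|\mathbf s(T)\|^2+\iiint r|\dot p_r|\le\iint\sigma:E\dot\phi+\iint\tau:\dot\xi .$$

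By d), we may test the equilibrium equation with $\dot v$. The right-hand side therefore equals

$$\iint\sigma:\dot\xi=\frac12\|\mathbf s(T)\|^2+\iiint s_r:\dot p_r .$$

Since $|s_r|\le r$, we conclude that $s_r:\dot p_r=r|\dot p_r|$ a.e. Thus $S=\mathcal P[\xi^D]$, and $u$ is a solution. □

*Proof of necessity.* Suppose that $\int_0^1g<\infty$. For each problem we construct data that force a slip after a time $t_1$, and we take $T=t_1+1$.

a) We shall exhibit a history $\bar\xi\in W^{1,1}(0,T;L^1)$, with $\bar\xi(0)=0$, whose stress $\bar\sigma$ satisfies the equilibrium equation. We shall also exhibit bounded fields $\zeta_k=\zeta_k^D$ and $\tau_0$ such that:

1. $\bar\xi+(t-t_1)^+\zeta_k=Eu_k$, where $u_k$ has the regularity and the initial and Dirichlet values required of a solution;
2. $\int(|\zeta_k|-\bar\sigma(t):\zeta_k)\,dx\to0$ for each $t\ge t_1$;
3. $\tau_0$ is orthogonal to the strains of all test displacements, and $\int\tau_0:\zeta_k>0$ for large $k$.

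These properties exclude a solution. Indeed, let $u$ be one. Testing with $\dot u-\dot u_k$ and using $|\sigma^D|\le1$, we get

$$\int(\sigma-\bar\sigma):\partial_t(Eu-\bar\xi)=1_{\{t>t_1\}}\int(\sigma-\bar\sigma):\zeta_k\le1_{\{t>t_1\}}\int\big(|\zeta_k|-\bar\sigma:\zeta_k\big)\to0 .$$

By (11), $Eu=\bar\xi$. Then $\zeta_k=E(u_k-u)(T)$ is the strain of a test displacement, which contradicts property 3.

b) For problem (5), take $\Omega=\{1<|x|<2\}$ and $\phi=t(|x|-2)$. The function

$$H(c)=\int_1^2g(c\,y^{1-n})\,dy$$

maps $[0,1]$ continuously and increasingly onto a bounded interval $[0,t_1]$. Since $g'\ge1/l''(0)$, the function $c(t)=H^{-1}(\min\{t,t_1\})$ is Lipschitz. Set

$$\bar\xi=g\big(c(t)|x|^{1-n}\big)\frac x{|x|},\qquad\zeta_k=k\,1_{\{|x|<1+1/k\}}\frac x{|x|},\qquad\tau_0=\frac x{|x|^n}.$$

For each $x$, the history $\bar\xi$ is Lipschitz in time, with fixed direction and non-decreasing modulus. Since $\bar\xi(T)\in L^1$, we have $\bar\xi\in W^{1,1}(0,T;L^1)$. By Proposition 1(iv), $\bar\sigma=c(t)\tau_0$, which is divergence free.

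The integral of $\bar\xi+(t-t_1)^+\zeta_k$ along a radius equals $t$, which gives property 1. Properties 2 and 3 are immediate.

c) For problem (6), take

$$\Omega=\{8<|x_1|+|x_2|<9\}\times(0,1)^{n-2},\qquad P=\Omega\cap\{3<x_1<5,\ x_2>0\},\qquad\Gamma=\overline P\cap\{x_1=4\}.$$

The section $\Gamma$ cuts the ring $\Omega$ without disconnecting it. Let $\chi$ be a smooth function on the closure of $\Omega\setminus P$, equal to $0$ near the face $x_1=3$ of $P$ and to $1$ near the face $x_1=5$.

Define $t_1$ and $c(t)$ as in b), now with $H(c)=2\int_0^1g(cy)\,dy$. Let $\zeta=\sqrt2\,e_1\odot e_2$, a trace-free matrix of norm one. Set

$$\bar\xi=\begin{cases}g\big(c(t)(1-|x_1-4|)\big)\,\zeta&\text{in }P,\\ \sqrt2\,t\,\nabla\chi\odot e_2&\text{in }\Omega\setminus P,\end{cases}\qquad\zeta_k=k\,1_{P\cap\{4<x_1<4+1/k\}}\,\zeta .$$

As in b), $\bar\xi\in W^{1,1}(0,T;L^1)$. Property 1 holds with $u_k=\sqrt2\,w_k\,e_2$. Here $w_k=t\chi$ outside $P$. In $P$, $w_k$ is the primitive in $x_1$ of $|\bar\xi|+(t-t_1)^+|\zeta_k|$ that vanishes at $x_1=3$; it equals $t$ at $x_1=5$.

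By Proposition 1(iv), with $W$ as in Section 3,

$$\bar\sigma=c(t)(1-|x_1-4|)\,\zeta\ \text{ in }P,\qquad\bar\sigma=\nabla W(\bar\xi)\ \text{ in }\Omega\setminus P .$$

This gives property 2. The field $\bar\sigma$ is Lipschitz on $[0,T]\times\overline\Omega$. It satisfies $|\bar\sigma^D|<1$ except on $[t_1,T]\times\Gamma$, where $\bar\sigma=\zeta$.

We obtain $\tau_0$ from an Airy function of $(x_1,x_2)$. Let $\vartheta_1$ be a smooth cutoff, supported in the open first quadrant and equal to $1$ near $\Gamma$. Let $\vartheta_2$ be smooth, equal to $1$ near the inner boundary of the ring and to $0$ near the outer one. With $y=x_1+x_2$, set

$$\Phi=-\vartheta_1\,(9-y)^2+(1-\vartheta_1)\,\vartheta_2\,(2y-17).$$

To first order, $\Phi$ agrees with $2y-17$ on the inner boundary and with $0$ on the outer one. Thus $\nabla\Phi$ is constant on each of them. Define

$$(\tau_0)_{11}=\Phi_{x_2x_2},\qquad(\tau_0)_{22}=\Phi_{x_1x_1},\qquad(\tau_0)_{12}=(\tau_0)_{21}=-\Phi_{x_1x_2},$$

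with all other entries zero. Then $\operatorname{div}\tau_0=0$ in $\Omega$ and $\tau_0\nu=0$ on $\partial\Omega$. Near $\Gamma$ we have $\tau_0:\zeta=2\sqrt2$. This gives property 3.

Finally, let $\tau=\bar\sigma-\alpha t\,\tau_0$, with $\alpha>0$. Then $\bar\sigma$ is in equilibrium with $\tau$. On a neighbourhood of $[t_1,T]\times\Gamma$ we have $t\,\tau_0^D:\bar\sigma^D\ge c_0>0$, and so

$$|\tau^D|^2\le1-2\alpha c_0+C\alpha^2 .$$

Outside this neighbourhood, $|\bar\sigma^D|$ is bounded away from $1$. For small $\alpha$, therefore, $\tau$ is a safe load. By a), problem (6) has no solution for this load. □
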